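# An elementary proof of the Naive Mean Field asymptotics for proportional high-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu (2023) determined the limiting empirical distribution of the Naive Mean Field (NMF) estimator in Bayesian linear regression, for an *iid* Gaussian design whose two dimensions grow proportionally. That proof rests on the Convex Gaussian Min-max Theorem.

We give a self-contained proof from two elementary facts: the derivative of a convex function is monotone, and uncorrelated jointly Gaussian vectors are independent. Together they determine the law of one coordinate of the estimator. The two fixed point equations then follow by taking the inner product of the residual with the noise and with itself. The proof uses no Gaussian comparison inequality, minimax theorem, concentration of measure or random matrix estimate, and it never differentiates the estimator. The uniqueness hypothesis of the original theorem is shown to hold automatically.

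## 1 Introduction

The NMF approximation replaces a posterior by the product distribution closest to it in KL-divergence. For linear regression with proportionally many features and observations, Qiu [12, Theorem 1] showed that the mean of this product distribution behaves like a scalar denoiser applied to the signal plus Gaussian noise. This theorem underlies the conclusions of [12] on the log-normalizing constant and on credible regions. Our aim is to prove it as simply as possible.

We first fix the setup. The data follow the model

$$y=X\beta^\star+\epsilon,\qquad X\in\mathbb R^{n\times p},\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$

where $\sigma>0$ and $\epsilon$ is independent of $X$. The coefficients are given an *iid* prior $\pi\neq\delta_0$, which is symmetric as in [12]. Let $\mathcal I=(\inf\operatorname{supp}\pi,\ \sup\operatorname{supp}\pi)$, which may be bounded or not, and let $\bar{\mathcal I}$ be its closure in $\mathbb R$.

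**Definition 1 (Exponential tilting).** For $\gamma\in\mathbb R$ and $d>0$, set

$$c(\gamma,d)=\log\int e^{\gamma x-dx^2/2}\,\pi(\mathrm dx),\qquad \pi^{(\gamma,d)}(\mathrm dx)=e^{\gamma x-dx^2/2-c(\gamma,d)}\,\pi(\mathrm dx).$$

The $\gamma$-derivatives $\dot c$ and $\ddot c>0$ are the mean and variance of $\pi^{(\gamma,d)}$. The mean tends to the ends of $\mathcal I$ as $\gamma\to\pm\infty$. Hence $\dot c(\cdot,d)$ has a smooth increasing inverse $h(\cdot,d):\mathcal I\to\mathbb R$.

**Definition 2 (NMF objective and estimator).** For $v\in\mathcal I$ let

$$G(v,d)=\mathrm D_{\rm KL}\big(\pi^{(h(v,d),d)}\,\|\,\pi^{(0,d)}\big)=v\,h(v,d)-c(h(v,d),d)+c(0,d).$$

At a finite endpoint $v$ of $\mathcal I$ let $G(v,d)=\mathrm D_{\rm KL}(\delta_v\|\pi^{(0,d)})\in[0,\infty]$. With $d_j=(X^TX)_{jj}/\sigma^2$, the NMF objective is

$$M_p(v)=\frac1{2\sigma^2}\|y-Xv\|^2+\sum_{j=1}^p\Big[G(v_j,d_j)-\frac{d_jv_j^2}2\Big],\qquad v\in\bar{\mathcal I}^p.$$

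The NMF estimator $\hat u$ is any measurable choice of a minimizer.

Several methods give sharp asymptotics for estimators of this kind. The one used in [12] is the Convex Gaussian Min-max Theorem (CGMT) [7, 14, 15], in the manner of [10]. Related results for convex penalties appear in [4, 5, 8]. The CGMT compares optimal values, so one must also solve an auxiliary min-max problem and then recover the optimizer from values on restricted sets.

The other methods need substantial machinery as well. Approximate message passing [1] requires a state evolution theorem and convergence of the iteration. Leave-one-out expansions [6] and second order Stein formulas [3] require control of inverse Hessians or Jacobians. A recent approach for non-Gaussian features [17] derives a Hamilton–Jacobi equation along an interpolation.

Our proof borrows two devices from work on testing and classical estimation.

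- The distribution function of the root of a monotone equation can be read from the sign of the equation at one point. This is Huber's argument for location estimators [9]. Sengupta and Janson [13, Theorem 2.1] use such a relation for one Lasso coefficient, with the others refitted.
- Fixing one coefficient leaves a Gaussian linear model with $p-1$ features, whose noise absorbs the omitted column. This is the basis of the exact tests of Celentano, Montanari and Wei [5, Section 3.5 and Appendix B.6], the closest antecedent of our Lemma 7. Their asymptotic analysis takes a CGMT characterization of the Lasso as input.

Our contribution is to show that these two devices produce the characterization itself. The observation that makes this work is that tracking a coordinate jointly with the inner product of its column and the noise yields both fixed point equations. We are not aware of an earlier proof along these lines.

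## 2 Results

### 2.1 Notations and main assumptions

**Notations.** We abbreviate $\beta^\star$ to $\beta$. The $j$-th column of $X$ is $x_j$, and $X_{-j}$ is $X$ without that column. Scalar functions act on vectors coordinatewise. Convergence in distribution is written $\Rightarrow$, and $W_2$ is the Wasserstein distance of order 2. Constants $C$ do not depend on $n$ or $p$.

**Assumption 1 (Proportional asymptotics).** As $p\to\infty$, $n/p\to\alpha\in(0,\infty)$. The signal is deterministic, and $p^{-1}\sum_j\delta_{\beta_j}$ converges in $W_2$ to a law $\pi^\star$ with finite second moment. This law may differ from $\pi$.

**Assumption 2 (Gaussian features).** The entries of $X$ are *iid* $\mathcal N(0,1/n)$.

**Assumption 3 (Convexity).** With $\bar d=1/\sigma^2$, the function $F(v)=G(v,\bar d)-\bar dv^2/2$ is strongly convex on $\mathcal I$.

### 2.2 Main results

Assumptions 1–3 are in force throughout. Let $(B,Z)\sim\pi^\star\otimes\mathcal N(0,1)$, and define the scalar denoiser

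$$\eta(x,t)=\arg\min_{v\in\bar{\mathcal I}}\Big\{\frac{(v-x)^2}{2t}+F(v)\Big\},\qquad t>0 .$$

The fixed point equations for $(b,\tau)\in(0,\infty)^2$ are

$$\tau^2=\sigma^2+\frac1\alpha\mathbb E\Big[\Big(\eta\big(B+\tau Z,\tfrac{\tau\sigma^2}b\big)-B\Big)^2\Big],\qquad b=\tau-\frac1\alpha\mathbb E\Big[Z\,\eta\big(B+\tau Z,\tfrac{\tau\sigma^2}b\big)\Big].\tag{1}$$

The associated scalar problem is $\max_{b\ge0}\min_{\tau\ge\sigma}\phi(b,\tau)$, where

$$\phi(b,\tau)=\frac b2\Big(\frac{\sigma^2}\tau+\tau\Big)-\frac{b^2}2+\frac1\alpha\mathbb E\min_{v\in\bar{\mathcal I}}\Big\{\frac b{2\tau}(v-B)^2-bZ(v-B)+\sigma^2F(v)\Big\}.\tag{2}$$

**Lemma 1.** Any solution of (1) is the unique optimizer of the max-min problem. In particular, (1) has at most one solution.

**Theorem 1.** The equations (1) have exactly one solution $(b^\star,\tau^\star)$, which is also the unique optimizer of the max-min problem. With probability tending to one, $M_p$ has a minimizer. Let

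$$\hat\nu=\frac1p\sum_{j=1}^p\delta_{(\hat u_j,\beta_j)},\qquad \nu^\star=\operatorname{Law}\Big(\eta\big(B+\tau^\star Z,\tfrac{\tau^\star\sigma^2}{b^\star}\big),\,B\Big).$$

Then $\mathbb P\big(W_2(\hat\nu,\nu^\star)^2\ge\varepsilon\big)\to0$ for every $\varepsilon>0$.

**Remark 1.** This is Theorem 1 of [12], with uniqueness as a conclusion instead of a hypothesis. Uniqueness for systems of this type is known in related settings; see [5, Theorem 1] and [2].

Two conventions differ from [12]. We omit from $\phi$ the constant $-\sigma^2\mathbb EF(B)/\alpha$, which does not affect the optimizers when it is finite. Also, Definition 4 of [12] writes the domain of minimization as $[-1,1]^p$, which corresponds to the bounded case. We use the domain on which that paper defines $M_p$.

**Corollary 1.** Theorem 1 also holds if the $\beta_j$ are *iid* from $\pi^\star$ and independent of $(X,\epsilon)$. In both settings, $\|\hat u-\beta\|^2/p\to\alpha({\tau^\star}^2-\sigma^2)$ in probability.

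## 3 Discussion: Extensions and Limitations

The proof treats all $\alpha>0$ at once, since it involves no eigenvalues of $X^TX$. It uses Assumption 3 directly, without the sufficient conditions on the prior given in [12]. It also allows the signal to lie outside the support of $\pi$.

Although the argument uses Gaussian noise, the conclusion extends to any noise $\epsilon'$ independent of $X$ with $\|\epsilon'\|^2/n\to\sigma^2$ in probability. By rotation invariance of $X$, the law of the vector $u$ defined in Section 4 depends on the noise only through its norm. We may therefore replace $\epsilon'$ by $\|\epsilon'\|\epsilon/\|\epsilon\|$, with $\epsilon$ an independent Gaussian noise. This vector is within $o_P(\sqrt n)$ of $\epsilon$, so by Lemma 4 the two fits are within $o_P(\sqrt n)$ of each other. The proof of Lemma 2 holds for any response.

The argument proceeds by compactness and gives no rate of convergence. Neither does the theorem of [12], but the CGMT can give exponential tail bounds [5, 10]. We make no claim about non-Gaussian designs or non-convex $F$.

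## 4 Proof strategy

Put $f=\sigma^2F$, and define

$$u=\arg\min_{v\in\bar{\mathcal I}^p}\Big\{\frac12\|y-Xv\|^2+\sum_{j=1}^pf(v_j)\Big\},\qquad r=y-Xu .$$

This is the NMF problem with each $d_j$ replaced by its mean $\bar d$. The next lemma lets us work with $u$.

**Lemma 2.** With probability tending to one $M_p$ has a minimizer, and $\|\hat u-u\|^2/p\to0$ in probability.

The analysis of $u$ has three steps.

*Fix one coordinate.* Set coordinate $j$ equal to a number $t$, refit the others, and call the residual $\tilde r$. By convexity, $u_j\le t$ exactly when $x_j^T\tilde r\le f'(t)$.

*Split its column.* With $s=t-\beta_j$, the refit depends on $(x_j,\epsilon)$ only through $\epsilon-sx_j$. This vector is independent of $\tilde x=x_j+s\epsilon/(n\sigma^2)$. So in the identity

$$x_j^T\tilde r=\tilde x^T\tilde r-(t-\beta_j)\,\frac{\epsilon^T\tilde r}{n\sigma^2},$$

the first term is exactly Gaussian given the refit. The second term is the Onsager correction. Since $\tilde r$ is close to $r$, the law of $u_j$ is determined by $\|r\|^2/n$ and $\epsilon^Tr/n$.

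*Take two inner products.* Multiplying $r=\epsilon-X(u-\beta)$ by $\epsilon$ and by $r$ expresses these two quantities as averages over coordinates. In the limit these identities become (1). We allow the limits to be random, and Lemma 1 forces them to be constant. No concentration estimate is therefore needed.

The Supplementary Materials contain the complete proofs.

# Supplementary Materials

## A Technical lemmas and basic facts

We use textbook facts about weak convergence in $\mathbb R^k$: tight sequences have convergent subsequences, Slutsky's lemma, and convergence of means under uniform integrability. We also use that $W_2$ convergence is equivalent to weak convergence together with convergence of second moments [16, Theorem 6.9].

The three lemmas of this section are deterministic. By Assumption 3, fix $\kappa>0$ with $f''\ge\kappa$ on $\mathcal I$.

**Lemma 3.** For $d>0$ and $v\in\bar{\mathcal I}$,

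$$G(v,d)=c(0,d)+\sup_{\gamma\in\mathbb R}\{\gamma v-c(\gamma,d)\}.\tag{3}$$

The function $f$ is lower semicontinuous and $\kappa$-strongly convex on $\bar{\mathcal I}$. Moreover $f(0)=f'(0)=0$, and $f':\mathcal I\to\mathbb R$ is an increasing homeomorphism.

*Proof.* For $v\in\mathcal I$, the supremum is attained at $h(v,d)$. At a finite endpoint, letting $\gamma\to\pm\infty$ shows that the right side of (3) is $-\log\pi^{(0,d)}(\{v\})$, as required. Thus $G(\cdot,d)$ is convex and lower semicontinuous, so its endpoint values are its limits from inside $\mathcal I$. Strong convexity of $f$ therefore extends to $\bar{\mathcal I}$.

On $\mathcal I$ we have $f'(v)=\sigma^2h(v,\bar d)-v$. Symmetry gives $h(0,\bar d)=0$, so $f(0)=f'(0)=0$. At a finite end of $\mathcal I$, $f'$ diverges because $h$ does. At an infinite end it diverges because $f''\ge\kappa$. ∎

For a matrix $A$ with $n$ rows and $z\in\mathbb R^n$, let $v_A(z)$ minimize $\frac12\|z-Av\|^2+\sum_kf(v_k)$, and let $R_A(z)=z-Av_A(z)$. By Lemma 3 the minimizer exists and is unique. Its coordinates lie in $\mathcal I$, since $f'$ diverges at the ends. Hence

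$$A^TR_A(z)=f'(v_A(z)).\tag{4}$$

The next lemma is the usual firm nonexpansiveness of proximal maps [11].

**Lemma 4.** Let $(v,R)$ and $(v',R')$ be the values of $(v_A,R_A)$ at $z$ and $z'$. Then

$$\|R-R'\|^2+\kappa\|v-v'\|^2\le(z-z')^T(R-R')\le\|z-z'\|^2.$$

In particular, $\|R\|^2+\kappa\|v\|^2\le\|z\|^2$.

*Proof.* Since $z-z'=(R-R')+A(v-v')$, equation (4) shows that the middle term equals

$$\|R-R'\|^2+(v-v')^T\big(f'(v)-f'(v')\big).$$

This gives the first inequality. Cauchy–Schwarz then gives $\|R-R'\|\le\|z-z'\|$, and with it the second inequality. For the last claim take $z'=0$, where $v'=0$ and $R'=0$. ∎

For $t\in\mathbb R$, let $u^{j,t}\in\mathbb R^p$ have $j$-th coordinate $t$ and remaining coordinates $v_{X_{-j}}(y-tx_j)$. Set

$$r^{j,t}=y-Xu^{j,t}=R_{X_{-j}}(y-tx_j),\qquad g_j(t)=x_j^Tr^{j,t}.$$

**Lemma 5.** The function $g_j$ is non-increasing and $\|x_j\|^2$-Lipschitz, and $g_j(u_j)=f'(u_j)$. For $t\in\mathcal I$,

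$$u_j\le t\iff g_j(t)\le f'(t),\tag{5}$$

$$\|u^{j,t}-u\|+\|r^{j,t}-r\|\le C\,(1+\|x_j\|)\,|t-u_j|.\tag{6}$$

*Proof.* Apply Lemma 4 with $A=X_{-j}$, $z=y-tx_j$ and $z'=y-t'x_j$. It gives

$$0\le(t'-t)\big(g_j(t)-g_j(t')\big)\le(t'-t)^2\|x_j\|^2,$$

which proves monotonicity and the Lipschitz bound. At $t'=u_j$ the refit returns $u$ and $r$. So Lemma 4 also gives (6), and (4) gives $g_j(u_j)=f'(u_j)$. Finally, $f'-g_j$ is strictly increasing on $\mathcal I$ and vanishes at $u_j$, which is (5). ∎

## B Proofs

### B.1 Replacing $d_j$ with its mean

*Proof of Lemma 2.* Let $\Lambda(v,d)=G(v,d)-dv^2/2-c(0,d)$. We claim that

$$|\Lambda(v,\bar d+\delta)-\Lambda(v,\bar d)|\le\sigma^2|\delta|\qquad\text{for all }v\in\mathcal I\text{ and }\sigma^2|\delta|\le\tfrac12.\tag{7}$$

Substituting $\gamma=\lambda+dv$ in (3) gives

$$\Lambda(v,d)=-\inf_\lambda\log\int e^{\lambda(x-v)-d(x-v)^2/2}\,\pi(\mathrm dx).$$

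Let $v+Y$ have law $\pi^{(h(v,\bar d),\bar d)}$, so that $\mathbb EY=0$. Then

$$\Lambda(v,\bar d+\delta)-\Lambda(v,\bar d)=-\inf_\lambda\log\mathbb E\,e^{\lambda Y-\delta Y^2/2}.\tag{8}$$

Since $F''(v)=1/\ddot c(h(v,\bar d),\bar d)-1/\sigma^2$ is positive on $\mathcal I$, we have $\ddot c(\cdot,\bar d)\le\sigma^2$ on $\mathbb R$. Hence $\mathbb EY^2\le\sigma^2$, and Taylor's formula for $c$ gives $\mathbb Ee^{\lambda Y}\le e^{\sigma^2\lambda^2/2}$.

By Jensen's inequality, (8) is at most $\sigma^2|\delta|/2$. For the lower bound take $\lambda=0$. With $Z\sim\mathcal N(0,1)$ independent of $Y$,

$$\mathbb Ee^{|\delta|Y^2/2}=\mathbb Ee^{\sqrt{|\delta|}ZY}\le\mathbb Ee^{\sigma^2|\delta|Z^2/2}=(1-\sigma^2|\delta|)^{-1/2}\le e^{\sigma^2|\delta|}.$$

This proves (7). At a finite endpoint, $\Lambda(v,d)=-\log\pi(\{v\})$ does not depend on $d$.

Put $D_j=\sigma^2|d_j-\bar d|=\big|\|x_j\|^2-1\big|$ and $D=\sum_jD_j$. Since $\mathbb ED_j^4=O(n^{-2})$, we have $\mathbb ED=O(\sqrt p)$, and $\max_jD_j\le1/2$ with probability tending to one. On this event, (7) yields

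$$N_p-D\le M_p-K\le N_p+D\quad\text{on }\bar{\mathcal I}^p,$$

where $N_p(v)=\|y-Xv\|^2/(2\sigma^2)+\sum_jF(v_j)$ and $K=\sum_j[c(0,d_j)-c(0,\bar d)]$. So $M_p$ is coercive. It is lower semicontinuous by (3), and therefore has a minimizer. As $u$ minimizes the strongly convex function $N_p$, every minimizer $\hat u$ of $M_p$ satisfies

$$\frac\kappa{2\sigma^2}\|\hat u-u\|^2\le N_p(\hat u)-N_p(u)\le2D=O_P(\sqrt p).\qquad∎$$

### B.2 Regarding the fixed point equations

*Proof of Lemma 1.* Let $(b_0,\tau_0)$ solve (1). Put $U=\eta(B+\tau_0Z,\tau_0\sigma^2/b_0)$ and $V=U-B$. Then

$$f'(U)=b_0(Z-V/\tau_0),\qquad \mathbb EV^2=\alpha(\tau_0^2-\sigma^2),\qquad\mathbb E[ZV]=\alpha(\tau_0-b_0).$$

Note that $f(U)$ is integrable, because $0\le f(U)\le Uf'(U)$. By the first identity, $U$ attains the inner minimum in (2) at $(b_0,\tau_0)$. So $\phi_0:=\phi(b_0,\tau_0)=b_0^2/2+\mathbb Ef(U)/\alpha$. Using the same $U$ as a candidate for another $b\geq 0$ gives

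$$\phi(b,\tau_0)\le\phi_0-\tfrac12(b-b_0)^2.\tag{9}$$

Next, in (2) at $(b_0,\tau)$, bound $f(v)$ below by $f(U)+f'(U)(v-U)$ and minimize the resulting quadratic over $v\in\mathbb R$. The inner minimum is then at least

$$f(U)-b_0ZV+b_0V^2\Big(\frac1{\tau_0}-\frac\tau{2\tau_0^2}\Big).$$

Taking expectations,

$$\phi(b_0,\tau)\ge\phi_0+\frac{b_0\sigma^2(\tau-\tau_0)^2}{2\tau\tau_0^2}.\tag{10}$$

By (10), $\tau_0\ge\sigma$ is the only minimizer of $\phi(b_0,\cdot)$. By (9), $\inf_{\tau\geq\sigma}\phi(b,\tau)<\phi_0$ for every $b\ne b_0$. ∎

### B.3 Proof of the main results

We first derive Theorem 1 from two lemmas about a randomly chosen coordinate, and then prove those lemmas. Let $J$ be uniform on $\{1,\dots,p\}$ and independent of $(X,\epsilon)$.

**Lemma 6.** The sequences $\beta_J^2$, $(x_J^T\epsilon)^2$, $f'(u_J)^2$ and $u_J^2$ are uniformly integrable.

Fix $\psi:\mathbb R^2\to\mathbb R$ with $|\psi(a)-\psi(a')|\le C(1+\|a\|+\|a'\|)\|a-a'\|$, and set

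$$\Theta_p=(b_p,\theta_p,T_p)=\Big(\frac{\|r\|}{\sqrt n},\ \ \frac{\epsilon^Tr}{n\sigma^2},\ \ \frac1p\sum_{j=1}^p\psi(u_j,\beta_j)\Big).$$

Since $\mathbb E\|y\|^2=n\sigma^2+\|\beta\|^2=O(n)$, Lemma 4 shows that $\|r\|$ and $\|u\|$ are $O_P(\sqrt n)$. Thus $\Theta_p$ is tight. Consider any subsequence along which $\Theta_p\Rightarrow\Theta=(b,\theta,T)$, where the limit may be random. Jointly with $\Theta_p$, the Gram matrix of $(r,\epsilon)/\sqrt n$ converges to the positive semidefinite matrix

$$\Sigma=\begin{pmatrix}b^2&\sigma^2\theta\\ \sigma^2\theta&\sigma^2\end{pmatrix}.$$

We have $\theta\ge0$ almost surely. Indeed, Lemma 4 with $z=y$ and $z'=X\beta$ gives $\epsilon^Tr\ge\epsilon^TR_X(X\beta)$. The right side has second moment at most $\sigma^2\mathbb E\|X\beta\|^2=O(n)$, so it is $o_P(n)$.

Given $\Theta$, draw $B\sim\pi^\star$ and $(\xi,\zeta)\sim\mathcal N(0,\Sigma)$ independently. By Lemma 3 and $\theta\geq0$, there is a unique $U\in\mathcal I$ with

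$$f'(U)=\xi-\theta(U-B).\tag{11}$$

**Lemma 7.** Along the subsequence,

$$\big(\Theta_p,\ \beta_J,\ x_J^T\epsilon,\ f'(u_J)\big)\Rightarrow\big(\Theta,\ B,\ \zeta,\ f'(U)\big).$$

*Proof of Theorem 1.* Take the inner product of $r=\epsilon-X(u-\beta)$ with $\epsilon$ and with $r$. Using $X^Tr=f'(u)$, we get

$$\sigma^2\theta_p=\frac{\|\epsilon\|^2}n-\frac1n\sum_j(u_j-\beta_j)\,x_j^T\epsilon,\qquad b_p^2=\sigma^2\theta_p-\frac1n\sum_j(u_j-\beta_j)f'(u_j).$$

Multiply these two identities, and the definition of $T_p$, by $\chi(\Theta_p)$, where $\chi$ is continuous with compact support. Then take expectations, writing each average over $j$ as an expectation over $J$.

The resulting integrands are continuous functions of the vector in Lemma 7, apart from the factor $\|\epsilon\|^2/n$, which tends to $\sigma^2$ in $L^1$. They are uniformly integrable by Lemma 6, so we may pass to the limit. Write $V=U-B$ and $\mathbb E_\Theta=\mathbb E[\,\cdot\mid\Theta]$. As $\chi$ is arbitrary, almost surely

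$$\sigma^2\theta=\sigma^2-\frac1\alpha\mathbb E_\Theta[V\zeta],\qquad b^2=\sigma^2\theta-\frac1\alpha\mathbb E_\Theta[V(\xi-\theta V)],\qquad T=\mathbb E_\Theta\,\psi(U,B).\tag{12}$$

Fix a value of $\Theta$ for which (12) holds. If $\theta=0$, then $\zeta$ is independent of $(\xi,B)$ and hence of $V$, so the first identity reads $0=\sigma^2$. Therefore $\theta>0$, and $b\ge\sigma\theta>0$ because $\det\Sigma\ge0$.

Put $\tau=b/\theta$ and $Z=\xi/b$. Then (11) is the first order condition for

$$U=\eta\big(B+\tau Z,\ \tau\sigma^2/b\big).$$

The conditional mean of $\zeta$ given $(Z,B)$ is $\sigma^2Z/\tau$. So the first identity in (12), multiplied by $\tau/\sigma^2$, becomes

$$b=\tau-\frac1\alpha\mathbb E_\Theta[ZV]=\tau-\frac1\alpha\mathbb E_\Theta[ZU].$$

Substituting this in the second identity gives $b^2=\theta(\sigma^2+\mathbb E_\Theta V^2/\alpha)-b(\tau-b)$, that is,

$$\tau^2=\sigma^2+\frac1\alpha\mathbb E_\Theta V^2.$$

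Thus $(b,\tau)$ solves (1). In particular a solution $(b^\star,\tau^\star)$ exists. By Lemma 1 it is the only solution and the only optimizer of the max-min problem. The third identity in (12) now says that $T=\int\psi\,\mathrm d\nu^\star$ almost surely.

This holds for every subsequential limit of the tight sequence $\Theta_p$. Hence, along the full sequence,

$$\int\psi\,\mathrm d\nu_p\to\int\psi\,\mathrm d\nu^\star\ \text{ in probability},\qquad\text{where }\nu_p=\frac1p\sum_j\delta_{(u_j,\beta_j)}.$$

Apply this to $\psi(a)=\|a\|^2$ and to a countable family of bounded Lipschitz functions that determines weak convergence. Every subsequence has a further subsequence on which all these limits hold almost surely, and there $W_2(\nu_p,\nu^\star)\to0$ almost surely. So $W_2(\nu_p,\nu^\star)\to0$ in probability. Finally, $W_2(\hat\nu,\nu_p)^2\le\|\hat u-u\|^2/p$, which tends to zero in probability by Lemma 2. ∎

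*Proof of Lemma 6.* For $\beta_J^2$, the claim follows from the $W_2$ convergence in Assumption 1. For $(x_J^T\epsilon)^2$, it follows from $\mathbb E(x_j^T\epsilon)^4\le9\sigma^4$.

The number $f'(u_j)=g_j(u_j)$ has the sign of $u_j$, and $g_j$ is non-increasing. With the Lipschitz bound of Lemma 5, this gives

$$\kappa|u_j|\le|f'(u_j)|\le|g_j(0)|\le|g_j(\beta_j)|+|\beta_j|\,\|x_j\|^2.$$

The vector $r^{j,\beta_j}=R_{X_{-j}}(X_{-j}\beta_{-j}+\epsilon)$ is independent of $x_j$. By Lemma 4,

$$\mathbb E\,g_j(\beta_j)^4\le\frac3{n^2}\,\mathbb E\|X_{-j}\beta_{-j}+\epsilon\|^4\le9\big(\sigma^2+\|\beta\|^2/n\big)^2\le C.$$

Also, $\beta_J\|x_J\|^2-\beta_J$ has second moment $2\,\mathbb E\beta_J^2/n\to0$. So both $g_J(\beta_J)$ and $\beta_J\|x_J\|^2$ have uniformly integrable squares, and the same follows for $f'(u_J)$ and $u_J$. ∎

*Proof of Lemma 7.* Fix $t\in\mathcal I$, and put

$$s=t-\beta_J,\qquad\tilde\epsilon=\epsilon-sx_J,\qquad\tilde x=x_J+\frac{s}{n\sigma^2}\,\epsilon,\qquad\tilde u=u^{J,t},\qquad\tilde r=r^{J,t}.$$

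Given $J$, the pair $(\tilde x,\tilde\epsilon)$ is jointly Gaussian and independent of $X_{-J}$. Its cross-covariance is $(-s/n+s/n)I_n=0$. Hence, given $\mathcal F=\sigma(J,X_{-J},\tilde\epsilon)$, the entries of $\tilde x$ are *iid* centered Gaussians with variance $(1+s^2/(n\sigma^2))/n$.

Since $y-tx_J=X_{-J}\beta_{-J}+\tilde\epsilon$, both $\tilde u$ and $\tilde r$ are $\mathcal F$-measurable. Therefore

$$(\tilde x^T\tilde r,\ \tilde x^T\tilde\epsilon)\mid\mathcal F\ \sim\ \mathcal N(0,\tilde\Sigma_p),\qquad\tilde\Sigma_p=\frac1n\Big(1+\frac{s^2}{n\sigma^2}\Big)\begin{pmatrix}\|\tilde r\|^2&\tilde\epsilon^T\tilde r\\ \tilde\epsilon^T\tilde r&\|\tilde\epsilon\|^2\end{pmatrix}.\tag{13}$$

Let $\tilde\Theta_p$ be defined like $\Theta_p$, with $(\tilde u,\tilde r,\tilde\epsilon)$ in place of $(u,r,\epsilon)$. It is also $\mathcal F$-measurable.

The quantities $s$, $u_J$ and $\|x_J\|$ are $O_P(1)$. By (6) and the definition of $\tilde\epsilon$, so are $\|\tilde u-u\|$, $\|\tilde r-r\|$ and $\|\tilde\epsilon-\epsilon\|$. The vectors $u,r,\epsilon,\beta$ have norm $O_P(\sqrt n)$. By Cauchy–Schwarz, $\tilde\Theta_p-\Theta_p=o_P(1)$, and $\tilde\Sigma_p$ is within $o_P(1)$ of the Gram matrix of $(r,\epsilon)/\sqrt n$. As $\beta_J$ is independent of $\Theta_p$, it follows that

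$$(\tilde\Theta_p,\beta_J,\tilde\Sigma_p)\Rightarrow(\Theta,B,\Sigma).$$

The conditional law in (13) is that of $\tilde\Sigma_p^{1/2}\omega$, with $\omega\sim\mathcal N(0,I_2)$ independent of $\mathcal F$. The square root is continuous on positive semidefinite matrices, so

$$(\tilde\Theta_p,\ \beta_J,\ \tilde x^T\tilde r,\ \tilde x^T\tilde\epsilon)\Rightarrow(\Theta,\ B,\ \xi,\ \zeta).$$

We now return to the original column and noise:

$$g_J(t)=\tilde x^T\tilde r-s\,\frac{\epsilon^T\tilde r}{n\sigma^2}=\tilde x^T\tilde r-s\,\theta_p+o_P(1),$$

$$x_J^T\epsilon=\tilde x^T\tilde\epsilon+s\Big(\|x_J\|^2-\frac{\epsilon^T\tilde\epsilon}{n\sigma^2}\Big)=\tilde x^T\tilde\epsilon+o_P(1).$$

The last step holds because both terms in the parentheses tend to 1 in probability. With $H_p=(\Theta_p,\beta_J,x_J^T\epsilon)$ and $H=(\Theta,B,\zeta)$, Slutsky's lemma gives

$$\big(H_p,\ g_J(t)\big)\Rightarrow\big(H,\ \xi-\theta(t-B)\big).$$

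By (11), $\xi-\theta(t-B)\le f'(t)$ exactly when $U\le t$, with equality exactly when $U=t$. Suppose that $t$ is not an atom of $U$, and that no coordinate of $a\in\mathbb R^5$ is an atom of the corresponding coordinate of $H$. Reading vector inequalities coordinatewise and using (5),

$$\mathbb P\big(H_p\le a,\ f'(u_J)\le f'(t)\big)=\mathbb P\big(H_p\le a,\ g_J(t)\le f'(t)\big)\longrightarrow\mathbb P\big(H\le a,\ f'(U)\le f'(t)\big).$$

Since $f'$ maps $\mathcal I$ onto $\mathbb R$, such points $(a,f'(t))$ are dense in $\mathbb R^6$. Convergence of distribution functions on a dense set implies convergence in distribution. ∎

*Proof of Corollary 1.* Realize the signals as initial segments of one *iid* sequence. By the strong law of large numbers, Assumption 1 holds almost surely. Apply Theorem 1 conditionally on this sequence and use bounded convergence.

For the mean square error, $W_2$ convergence implies convergence of the integral of $(v,x)\mapsto(v-x)^2$. By (1), its integral under $\nu^\star$ is $\alpha({\tau^\star}^2-\sigma^2)$. ∎
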